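# Minimax Graph Selection in Multivariate Sparse Additive Regression with Shared Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariate effect left in the residuals of a Gaussian graphical model can create an edge or hide one. We determine, up to constants, how strong an edge must be to be recoverable when $q$ responses have $\alpha$-smooth additive means depending on $s$ unknown covariates out of $p$. We assume a bounded degree graph, well-conditioned Gaussian errors, a design density bounded above and below, and an explicit sparse range of dimensions. The threshold for the partial correlations is

$$\sqrt{\frac{\log q}{n}}+s\Big(\frac{\log p}{n^2}\Big)^{\frac{2\alpha}{4\alpha+1}}\min\Big\{1,\ \frac{q^{(2\alpha+1)/(4\alpha+1)}}{r}\Big\},$$

where $r$ measures the number of responses over which each covariate's effect is spread. For decomposable graphs it is attained by a hyper-inverse Wishart posterior, applied to a residual covariance matrix computed in expected polynomial time. We also show that a joint $g$-prior posterior with the same graph prior, and a fixed or random dyadic grid of knots, can concentrate on a false graph at edge strengths polynomially above the threshold.

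**Keywords:** Covariate adjustment; Gaussian graphical model; Hyper-inverse Wishart prior; Minimax rate; Sparse additive model.

## 1 Introduction

Gaussian graphical models (GGMs) describe conditional dependence through the zeros of a precision matrix. In many studies the variables also respond to covariates, and the network of interest is the one that remains after those effects are removed. Protein networks adjusted for mRNA expression are an example. The adjustment has to be learned from the same data as the graph, and whatever it misses is read as dependence between the responses.

Niu et al. (2020), building on Bhadra and Mallick (2013), proposed a Bayesian model for this problem. The means are additive splines, all responses share one set of covariates, and the error covariance has a hyper-inverse Wishart (HIW) prior. With the numbers of responses and knots fixed, they proved that Bayes factors for the covariates are consistent under any decomposable working graph. Their simulations indicate that the graph has no such protection against errors in the mean. This leaves two questions. How much does an unknown nonlinear mean cost for graph selection? Does sharing covariates across responses reduce that cost?

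For sparse linear means, Cai et al. (2013) and Samanta et al. (2022) prove selection consistency, and Chen et al. (2016) obtain efficient inference when $s\log p=o(\sqrt n)$. Niu, Pati and Mallick (2021) study HIW graph selection without covariates, and Ghosh and Deshpande (2026) give joint contraction rates in a nonlinear model. A sparse additive mean can be estimated only with squared error of order $s(n^{-2\alpha/(2\alpha+1)}+n^{-1}\log p)$ (Raskutti et al., 2012), and the usual analysis of residuals passes this error on to the covariance. Chen, Fan and Li (2018) avoid it by assuming that screening finds every active covariate. With a fixed number of covariates, it is known that a variance can be estimated better than the error in the mean suggests (Wang et al., 2008; Shen et al., 2020; Aronow and Lopatto, 2026). We know of no earlier determination of the minimax rate for high-dimensional sparse additive means, for either the graph or the residual covariance.

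We answer both questions under Conditions 4.1–4.5. These require bounded degree, a well-conditioned design and error law, and a sparse range of dimensions in which $p$ and $q$ may both exceed $n$. They place no lower bound on the covariate effects.

First, each active covariate costs $(\log p/n^2)^{2\alpha/(4\alpha+1)}$ when no sharing is assumed. This is the squared rate for *detecting* a smooth component among $p$ in white noise (Ingster and Lepski, 2003; Gayraud and Ingster, 2012; Kotekal and Gao, 2023). A covariate can therefore be adjusted for when its effect is too weak to estimate.

Second, sharing lowers this cost exactly when effects are spread over more than about $q^{(2\alpha+1)/(4\alpha+1)}$ responses. When they are spread over all responses, the cost is that of a sample of size $n\sqrt q$. Gains from shared supports are known for variable selection (Obozinski et al., 2011; Butucea et al., 2023). Here we find how much of the gain reaches the graph.

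Third, the joint $g$-prior posterior, in the form specified in Section 2.3, does not attain the threshold. Its penalty for a covariate grows with $q$, and the covariates it discards return as false edges.

Section 2 gives the model and Section 3 the algorithm. Section 4 states the results, and Section 5 discusses their limits. The longer proofs are in four appendices.

## 2 The Model

### 2.1 Decomposable graphs and the HIW posterior

Fix $\Delta\ge1$ and let $\mathcal G$ be the set of decomposable graphs $G=(\{1,\dots,q\},E)$ with maximum degree at most $\Delta$. Write $\mathscr C$ and $\mathscr S$ for the cliques and separators of $G$, the latter counted with multiplicity.

Fix $b>2$ and $d>0$. For $n$ mean-zero Gaussian vectors with second moment matrix $T$, the prior $\mathrm{HIW}_G(b,dI_q)$ of Dawid and Lauritzen (1993) gives a marginal likelihood proportional to

$$m_G(T)=\frac{\prod_{C\in\mathscr C}w(C)}{\prod_{S\in\mathscr S}w(S)},\qquad 
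w(A)=\frac{d^{|A|(b+|A|-1)/2}\,\Gamma_{|A|}\big(\frac{b+n+|A|-1}2\big)}{\Gamma_{|A|}\big(\frac{b+|A|-1}2\big)\det(dI+nT_A)^{(b+n+|A|-1)/2}},$$

with $w(\emptyset)=1$. We use a Bernoulli edge prior restricted to $\mathcal G$, and write

$$\pi(G)\propto(\sqrt n\,e^{-\lambda})^{|E|},\qquad \pi_T(G)\propto\pi(G)\,m_G(T).\tag{1}$$

This defines $\pi_T$ for any symmetric $T$ such that $dI+nT_A$ is positive definite whenever $|A|\le\Delta+1$. For other $T$, set $\pi_T=\pi$.

### 2.2 Covariate adjusted GGMs with additive means

We observe $n$ independent copies of $(x,y)\in[0,1]^p\times\mathbb R^q$, with $n$ even, where

$$y_u=\mu_u+\sum_{j\in t}f_{uj}(x_j)+\varepsilon_u,\qquad \int_0^1f_{uj}=0,\qquad u=1,\dots,q.$$

The error $\varepsilon\sim N_q(0,\Sigma)$ is independent of $x$, and the set $t$ of active covariates is unknown. In matrix form, $Y=F+\mathcal E$. The true graph $G^*=(\{1,\dots,q\},E^*)$ joins $u$ and $v$ when $\Omega_{uv}\ne0$, where $\Omega=\Sigma^{-1}$.

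Write $\|f\|$ for the $L^2[0,1]$ norm. We say that the covariates are *shared at level* $r\in[1,q]$ if

$$\sum_{v=1}^q\|f_{vj}\|^2\ \ge\ r\max_u\|f_{uj}\|^2\qquad\text{for every }j\in t.\tag{2}$$

Level $r=1$ is no restriction. A covariate with equally large effects on $r$ responses, and none on the others, has level $r$.

Fix a degree $\nu\ge1$. Let $V_k$ be the space of functions with integral zero that are polynomials of degree at most $\nu$ on each of $k$ equal cells of $[0,1]$. Its dimension is $k'=(\nu+1)k-1$.

### 2.3 The joint hierarchical model

For comparison we describe the model of Niu et al. (2020), allowing the number of knots to be random. Let $k$ have any prior on the powers of two, possibly a point mass. Given $k$, each covariate is represented by at least $k$ basis functions from the span of $V_k$ and the constants. This includes their truncated linear basis with $k-1$ equally spaced knots.

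For a covariate set $\gamma$, let $P$ be the projection onto the resulting $D$ columns. Under the matrix normal $g$-prior, their calculation gives

$$\Pi(\gamma,k,G\mid Y)\propto\binom p{|\gamma|}^{-1}\pi(k)\,\pi(G)\,(1+g)^{-qD/2}\,m_G\Big(\frac1nY^T\Big(I-\frac g{1+g}P\Big)Y\Big).\tag{3}$$

We take $g\ge n$, which includes their choices $n$ and $\max(n,p^2)$. We use the graph prior in (1), and restrict (3) to models of full column rank with $|\gamma|k\le n/(\log n)^2$.

## 3 The Search Algorithm

### 3.1 Searching for covariates

Split the sample into halves of size $N=n/2$. On one half, fix a set $H$ of responses, a model size $m<p$ and a number of cells $k$. Let $P_\gamma$ project onto the constants and the spaces $V_k$ evaluated at the covariates in $\gamma$. Put $Q(\gamma)=\|(I-P_\gamma)Y_H\|_F^2$. Starting from any $\gamma$ of size $m$, repeat the following steps.

- Add the covariate that lowers $Q$ most, obtaining $\gamma'$.
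- Delete from $\gamma'$ the covariate whose removal raises $Q$ least, obtaining $\gamma''$.
- If $Q(\gamma'')<Q(\gamma)-1$, replace $\gamma$ by $\gamma''$. Otherwise stop and return $\gamma(H,m,k)=\gamma$.

The search compares models of equal size. The expected amount of noise absorbed by a covariate then cancels, and an effect only has to exceed the fluctuation of that amount.

We run the search for every singleton $H$, for $H=\{1,\dots,q\}$, and for all powers of two $m<p$ and $k$ with

$$mk\le D_n:=\frac{n}{(\log n)^4\log(npq)}.$$

### 3.2 Estimating the residual covariance

For responses $u,v$, collect the spaces selected by all runs with $H=\{u\}$, $\{v\}$ or $\{1,\dots,q\}$. Evaluate them on the other half of the sample, and let $P_{uv}$ project onto their sum, including the constants. On that half compute

$$\frac{Y_u^T(I-P_{uv})Y_v}{N-\operatorname{rank}P_{uv}}.$$

The rank is $O(D_n\log n)=o(n)$. Exchange the halves and let $\widehat T_{uv}$ be the average of the two values. The graph posterior is $\pi_{\widehat T}$.

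The ingredients have precedents. Swap searches over enlarged supports are analysed by Shalev-Shwartz et al. (2010) and Axiotis and Sviridenko (2021). Refitting on a second half is from Fan et al. (2012), taking unions of selected sets is from Belloni et al. (2014), and undersmoothed cross-fitted series are used by Newey and Robins (2018). The new step is Lemma A.2, which shows that every stopping point of the search is accurate at the detection rate.

### 3.3 Choices of tuning parameters

The matrix $\widehat T$ depends only on $\nu$. It requires no knowledge of $s$, $r$, the design density or the smoothness $\alpha\le\nu+1$. Each search has at most $1+Q(\emptyset)$ rounds, and $\mathbb EQ(\emptyset)=O(nqs^2)$ under the conditions below, so the expected running time is polynomial. The edge penalty $\lambda$ is set from the smallest edge strength that one wishes to recover.

## 4 Graph Selection Consistency

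Fix $\alpha\in(1/4,\nu+1]$ and $K\ge2$. The quantities $p,q,s,r,\rho$ may depend on $n$. Positive constants $c,C$ depend only on $\alpha,\nu,K,\Delta,b,d$ unless stated otherwise, and may change between lines. Define

$$R_n=s\Big(\frac{\log p}{n^2}\Big)^{\frac{2\alpha}{4\alpha+1}}\min\Big\{1,\frac{q^{(2\alpha+1)/(4\alpha+1)}}r\Big\},\qquad \rho_n=\sqrt{\frac{\log q}n}+R_n,$$

and

$$k(h)=\Big(\frac{hn^2}{\log p}\Big)^{\frac1{4\alpha+1}},\qquad h_0=\min\big\{q,\ r^{(4\alpha+1)/(2\alpha+1)}\big\}.$$

Here $k(h)$ is the best number of cells when $h$ responses are pooled. We will use the relations

$$h\,k(h)^{-2\alpha}=\frac{\sqrt{h\,k(h)\log p}}n,\qquad R_n=\frac{s\,h_0\,k(h_0)^{-2\alpha}}r,\qquad r\le h_0.\tag{4}$$

**Condition 4.1.** The density of $x$ on $[0,1]^p$ takes values in $[1/K,K]$.

**Condition 4.2.** We have $|t|\le s$, every $f_{uj}$ has $\alpha$-Hölder norm at most $K$, and (2) holds.

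**Condition 4.3.** The eigenvalues of $\Sigma$ lie in $[1/K,K]$.

**Condition 4.4.** The graph $G^*$ belongs to $\mathcal G$, and each edge has absolute partial correlation at least $\rho$.

**Condition 4.5.** We have $p,q\to\infty$, $1\le s\le p^{1/4}$, $\log(pq)\le n^{1/(2\alpha+1)}$, and $s\,k(h_0)\le D_n/\log n$.

The last requirement says that a spline model on the true covariates has fewer columns than observations, by a logarithmic factor. Condition 4.5 implies

$$\log(pq)\le n^{1/(2\alpha+1)}\le k(1),\qquad \log q=o(\sqrt n),\qquad \rho_n\to0.\tag{5}$$

Let $\mathcal P$ be the set of laws satisfying Conditions 4.1–4.3, and let $\mathcal P(\rho)$ be the subset that also satisfies Condition 4.4. Write $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix.

The first lemma compares $\widehat T$ with the sample covariance of the unobserved errors.

**Lemma 4.6.** *Under Condition 4.5, with probability tending to one uniformly over $\mathcal P$,*

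$$\|\widehat T-\mathcal E^T\mathcal E/n\|_{\max}\le CR_n+o(n^{-1/2}).$$

*Proof.* See Appendix 1. ∎

The second shows that covariates can hide an edge of order $R_n$.

**Lemma 4.7.** *Assume Condition 4.5. Let $\mathbb P_0$ be the law of the sample under uniform $x$, zero mean and $\Sigma=I$. For a small constant $c$ there is a mixture $\overline{\mathbb P}$ of sample laws from $\mathcal P(cR_n)$ with $\mathrm{TV}(\overline{\mathbb P},\mathbb P_0)\to0$. Every law in the mixture has uniform $x$, the single edge $\{1,2\}$, and $\Sigma_{12}=-cR_n$.*

*Proof.* See Appendix 2. ∎

The third is deterministic.

**Lemma 4.8.** *There are constants $c_0,c_1$ with the following property. Let $\Sigma$ satisfy Conditions 4.3 and 4.4 with $\rho\le1$, and let $\lambda=c_0n\rho^2\ge6\log q$. If $\|T-\Sigma\|_{\max}\le c_1\rho$, then $\pi_T(G^*)\ge1-C/q$ for all large $n$ and $q$.*

*Proof.* See Appendix 3. ∎

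**Theorem 4.9 (minimax edge strength).** *Under Condition 4.5 there are constants $c_*,C_*$ such that the following hold.*

*(i) If $C_*\rho_n\le\rho\le1$ and $\lambda=c_0n\rho^2$, then*

$$\inf_{\mathcal P(\rho)}\mathbb E\,\pi_{\widehat T}(G^*)\to1.$$

*(ii) If $\rho\le c_*\rho_n$, then*

$$\liminf_{n\to\infty}\ \inf_{\widehat G}\ \sup_{\mathcal P(\rho)}\Pr(\widehat G\ne G^*)\ge\tfrac12,$$

*where the infimum is over all graph selectors. This remains true when $x$ is known to be uniform.*

*Proof.* Bernstein's inequality gives $\|\mathcal E^T\mathcal E/n-\Sigma\|_{\max}\le C\sqrt{\log q/n}$ with probability tending to one. Lemma 4.6 then gives $\|\widehat T-\Sigma\|_{\max}\le C\rho_n$, and Lemma 4.8 proves (i).

Lemma 4.7 proves (ii) when $\rho\le cR_n$. The other term is standard (Wang et al., 2010). Take zero mean and put correlation $\theta=\frac12\sqrt{\log q/n}$ on one of $\lfloor q/2\rfloor$ disjoint pairs, chosen uniformly. The $\chi^2$ divergence of this mixture from $\mathbb P_0$ is $\{(1-\theta^2)^{-n}-1\}/\lfloor q/2\rfloor\to0$. So (ii) also holds when $\rho\le\theta$, and the two cases cover $\rho\le c_*\rho_n$. ∎

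**Remark 4.10.** The threshold is also attained in expected polynomial time, without decomposability. For each $u$, minimize $\|\widehat T_{-u,u}-\widehat T_{-u,-u}\beta\|_\infty$ over vectors with at most $\Delta$ nonzero entries. The true regression vector $\beta^*$ gives a value $O(\rho_n)$. Submatrices of $\widehat T$ on at most $2\Delta$ indices are well conditioned, so the minimizer is within $O(\rho_n)$ of $\beta^*$. Nonzero entries of $\beta^*$ have size at least $\rho/K$, so thresholding at $\rho/(2K)$ recovers the neighbours of $u$.

Lemmas 4.6 and 4.7 also determine when root-$n$ inference is possible.

**Corollary 4.11.** *Under Condition 4.5, $\Sigma_{12}$ has an estimator that is root-$n$ consistent uniformly over $\mathcal P$ if and only if $R_n=O(n^{-1/2})$. If $R_n=o(n^{-1/2})$, then*

$$\frac{\sqrt n\,(\widehat T_{uv}-\Sigma_{uv})}{(\Sigma_{uu}\Sigma_{vv}+\Sigma_{uv}^2)^{1/2}}\ \Rightarrow\ N(0,1).$$

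*Proof.* Sufficiency and the limit follow from Lemma 4.6 and the central limit theorem. By Lemma 4.7, every estimator has error at least $cR_n/2$ with worst-case probability at least $\frac12-o(1)$. ∎

We now give the joint posterior (3) the graph prior that succeeds in Theorem 4.9(i).

**Theorem 4.12 (false edges under the joint posterior).** *Assume Condition 4.5 and $pq\le n^A$ for a fixed $A$. There are constants $c_2,C_2$, depending also on $A$, with the following property. Suppose that $\lambda=c_0n\rho^2$ and*

$$C_2\rho_n\le\rho\le c_2\min\Big\{s\Big(\frac{q\log n}{rn}\Big)^{\frac{2\alpha}{2\alpha+1}},\ (\log n)^{-2\alpha}\Big\}.$$

*Then there are laws in $\mathcal P(\rho)$ with $\Sigma=I$ under which the posterior (3) of the graph with the single edge $\{1,2\}$ tends to one in probability. This holds for every $g\ge n$ and every prior on $k$.*

*Proof.* See Appendix 4. ∎

As an example, take $\alpha=2$ and let $p\ge n^4$ and $q$ be powers of $n$. The table gives the largest $s$, up to logarithms, for which edges of order $\sqrt{\log q/n}$ are recovered.

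| Procedure | No sharing, $r=1$ | Full sharing, $r=q\le n^{7/10-\epsilon}$ |
|---|---|---|
| Joint posterior of Theorem 4.12 | at most $n^{3/10}q^{-4/5}$ | at most $n^{3/10}$ |
| Best possible, attained by $\pi_{\widehat T}$ | $n^{7/18}$ | $n^{7/18}q^{4/9}$ |

With full sharing, adjustment can thus be free for far more than $\sqrt n$ unknown nonlinear covariates. Without sharing, one active covariate defeats the joint posterior once $q$ exceeds $n^{3/8}$ by a power of $n$.

## 5 Further Discussion

The results support the premise of Niu et al. (2020) that a common covariate set helps to learn the network, provided the effects are spread widely enough. They also show that estimating the mean and adjusting for it call for different models. Adjustment needs more knots, and it needs covariates whose effects are too weak to improve prediction.

Several questions remain. We do not treat $s>p^{1/4}$, growing degree, or spline models with more columns than observations. Condition 4.1 bounds the full joint density, although the upper bound uses it only through Lemma A.1. Finally, $\pi_{\widehat T}$ is a two-stage posterior. We do not know whether a single prior on the mean and the graph attains the threshold adaptively.

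## Appendix 1

This appendix proves Lemma 4.6. For matrices, $\|\cdot\|$ is the operator norm. We use the Hanson–Wright inequality in the following form. If $\xi$ is centred Gaussian with covariance of norm at most $K$ and $B$ is symmetric, then with probability at least $1-2e^{-z}$,

$$|\xi^TB\xi-\mathbb E\,\xi^TB\xi|\le C(\|B\|_F\sqrt z+\|B\|z).\tag{6}$$

Let $f^{(k)}$ be the $L^2$ projection of $f$ onto $V_k$. Taylor's theorem on each cell gives $\|f_{uj}-f_{uj}^{(k)}\|_\infty\le Ck^{-\alpha}$.

**Lemma A.1.** *Let $mk\le D_n$ and take $N\in\{n/2,n\}$ design points. There is a constant $\kappa\ge1$ such that the following hold with probability at least $1-C/n$.*

*(a) For all $|\gamma|\le2m$, $v_0\in\mathbb R$ and $v_j\in V_k$,*

$$\frac1\kappa\Big(v_0^2+\sum_{j\in\gamma}\|v_j\|^2\Big)\le\frac1N\sum_{i=1}^N\Big(v_0+\sum_{j\in\gamma}v_j(x_{ij})\Big)^2\le\kappa\Big(v_0^2+\sum_{j\in\gamma}\|v_j\|^2\Big).$$

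*(b) For every $u$, the vector $A_u$ with entries $\sum_{j\in t}(f_{uj}-f_{uj}^{(k)})(x_{ij})$ satisfies $\|A_u\|^2\le CNsk^{-2\alpha}$.*

*Proof.* Let $L_0,\dots,L_\nu$ be the orthonormal Legendre polynomials on $[0,1]$. For $0\le a<k$ and $0\le l\le\nu$, put

$$\phi_{al}(x)=(\cos+\sin)\big(2\pi a\lfloor kx\rfloor/k\big)\,L_l(kx-\lfloor kx\rfloor).$$

Then $\phi_{00}=1$, and the other functions form a uniformly bounded orthonormal basis of $V_k$. Applied to all $p$ coordinates, and together with the constant, they give a bounded orthonormal system of size $M=1+pk'$ for the uniform law.

For such a system, the Rudelson–Vershynin theorem (Foucart and Rauhut, 2013, Theorem 12.32) states the following. Suppose that

$$N'\ge CS\max\{\log^2(4S)\log(8M)\log(9N'),\ \log(1/\delta)\}.$$

Then with probability at least $1-\delta$, the mean square over $N'$ uniform points of every $S$-term combination lies between $1/2$ and $3/2$ times its squared coefficient norm. Here $S\le CD_n$, so this applies with $\delta=1/n$ whenever $N'\asymp n$.

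Under Condition 4.1 the design law has a uniform mixture component of weight $1/K$. Hence the sample can be coupled to contain $\lfloor N/(2K)\rfloor$ independent uniform points. By rejection sampling, it can also be coupled to lie within $\lceil2KN\rceil$ independent uniform points. Each coupling fails with probability at most $e^{-cn}$. They give the two inequalities in (a).

Under the uniform law, an entry of $A_u$ is a sum of at most $s$ independent centred terms bounded by $Ck^{-\alpha}$. It is therefore sub-Gaussian with variance proxy $Csk^{-2\alpha}$. The true law multiplies tail probabilities by at most $K$. Bernstein's inequality gives (b) with failure probability at most $qe^{-cn}$. ∎

**Lemma A.2.** *There is a constant $C_0$ with the following property. Let $C_0s\le m<p$, $mk\le D_n$ and $h\in\{1,q\}$, and put $z=3m\log p+2\log(q/h)$. With probability tending to one, for every $H$ of size $h$ the output $\gamma=\gamma(H,m,k)$ satisfies*

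$$\sum_{j\in t\setminus\gamma}\ \sum_{u\in H}\|f_{uj}\|^2\le C\Big(shk^{-2\alpha}+\frac{\sqrt{hmkz}+z}n\Big).$$

*Proof.* Condition on a design satisfying Lemma A.1. Let $U_j$ be the $N\times k'$ basis matrix of covariate $j$. Write $F_H=M+A$, where

$$M=\mathbf 1\mu_H^T+\sum_{j\in t}U_j\Theta_j,\qquad \|\Theta_j\|_F^2=\sum_{u\in H}\|f^{(k)}_{uj}\|^2,\qquad\|A\|_F^2\le CNshk^{-2\alpha}.$$

Let $J=t\setminus\gamma$, which we may assume is nonempty, and put $W=N\sum_{j\in J}\|\Theta_j\|_F^2$. Let $\gamma'$ be the enlarged set in the final round, and put $J'=\gamma'\setminus t$, so that $|J'|\ge m-s$. Define

$$B_+=\sum_{j\in J}(P_{\gamma\cup\{j\}}-P_\gamma),\qquad B_-=\sum_{j\in J'}(P_{\gamma'}-P_{\gamma'\setminus\{j\}}).$$

The best addition gains at least the average gain over $J$. The best deletion loses at most the average loss over $J'$. Since the search stopped,

$$\frac{\operatorname{tr}(Y_H^TB_+Y_H)}{|J|}\le\frac{\operatorname{tr}(Y_H^TB_-Y_H)}{|J'|}+1.\tag{7}$$

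*Additions.* Put $\widetilde U_J=(I-P_\gamma)U_J$. By Lemma A.1(a), the squared singular values of $\widetilde U_J$, and of each of its blocks, lie in $[N/\kappa,\kappa N]$. The summands of $B_+$ are the projections onto these blocks, so

$$(\kappa N)^{-1}\widetilde U_J\widetilde U_J^T\preceq B_+\preceq(\kappa/N)\widetilde U_J\widetilde U_J^T.$$

Since $\widetilde U_J^TM=\widetilde U_J^T\widetilde U_J\Theta_J$, it follows that

$$\|B_+\|\le\kappa^2,\qquad \operatorname{tr}B_+=|J|k',\qquad \operatorname{tr}(M^TB_+M)\ge\kappa^{-3}W.$$

*Deletions.* Put $U=(\mathbf 1,U_{\gamma'})$. The summands of $B_-$ are the projections onto blocks of $U(U^TU)^{-1}$, whose squared singular values lie in $[1/(\kappa N),\kappa/N]$. Also, $B_-$ annihilates $\mathbf 1$ and every $U_j$ with $j\in t\cap\gamma'$. Hence

$$\|B_-\|\le\kappa^2,\qquad \operatorname{tr}B_-=|J'|k',\qquad \operatorname{tr}(M^TB_-M)\le\kappa^3W.$$

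*Noise.* There are at most $2p^{m+1}$ possible matrices $B=B_\pm$, each of rank at most $(m+1)k'$. For each one, $\operatorname{tr}(F_H^TB\mathcal E_H)$ is centred Gaussian with variance at most $K\kappa^2\operatorname{tr}(F_H^TBF_H)$. Apply its tail bound and (6), and take a union bound over $B$ and $H$. With probability tending to one,

$$\big|\operatorname{tr}(Y_H^TBY_H)-\operatorname{tr}B\operatorname{tr}\Sigma_H-\operatorname{tr}(F_H^TBF_H)\big|\le\tfrac12\operatorname{tr}(F_H^TBF_H)+\zeta$$

for all of them, where $\zeta=C(\sqrt{hmkz}+z)$.

Substitute these bounds into (7). The term $k'\operatorname{tr}\Sigma_H$ appears on both sides and cancels. Multiplying by $|J|$ and using $F_H=M+A$ gives

$$\frac{W}{4\kappa^3}\le\frac{3s}{m-s}\,\kappa^3W+C\big(\|A\|_F^2+\zeta+s\big).$$

With $C_0=1+24\kappa^6$, the first term on the right is absorbed. Finally, $s\le z$, and the sum in the lemma is at most $W/N+Cshk^{-2\alpha}$. ∎

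*Proof of Lemma 4.6.* Take $h=1$ if $r\le q^{(2\alpha+1)/(4\alpha+1)}$, and $h=q$ otherwise. Let $m$ and $k$ be the smallest powers of two that are at least $C_0s$ and $k(h)$. Since $h\le h_0$, Condition 4.5 places $(m,k)$ on the search grid for large $n$.

Apply Lemma A.2 with (4) and (5), and also with (2) when $h=q$. For each $u$, the run whose set $H$ contains $u$ gives

$$\sum_{j\in t\setminus\gamma}\|f_{uj}\|^2+sk^{-2\alpha}\le CR_n',\qquad R_n'=R_n+\frac{\sqrt{sk\log q}}n=R_n+o(n^{-1/2}).$$

Apply Lemma A.1 to the refitting half. The range of $P_{uv}$ contains the space from this run, so

$$\|(I-P_{uv})F_u\|^2\le CNR_n'\qquad\text{for all }u,v.$$

The errors in this half are independent of its design and of $P_{uv}$. The Cauchy–Schwarz inequality and Gaussian tail bounds give, simultaneously for all $u,v$,

$$|Y_u^T(I-P_{uv})Y_v-\mathcal E_u^T(I-P_{uv})\mathcal E_v|\le C(NR_n'+\log q).$$

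Let $D=\operatorname{rank}P_{uv}\le CD_n\log n$ and $B=(I-P_{uv})/(N-D)-I/N$. Then $\operatorname{tr}B=0$, $\|B\|\le1/N$ and $\|B\|_F^2\le2D/N^2$. By polarization, (6) and a union bound,

$$\max_{u,v}|\mathcal E_u^TB\mathcal E_v|\le C\,\frac{\sqrt{D_n\log n\log q}+\log q}n=o(n^{-1/2}).$$

Averaging over the two halves completes the proof. ∎

## Appendix 2

This appendix proves Lemma 4.7. The idea is to replace part of the noise by oscillating functions of randomly chosen covariates. Responses 1 and 2 receive the same function. Other responses receive functions of equal or higher frequency, just large enough to satisfy (2). Random sign priors are classical in nonparametric testing, and Shen et al. (2020) use a related exchange of noise for signal with one covariate.

Fix a smooth $\psi$ with compact support in $(0,1)$ and $\|\psi\|=1$, orthogonal to polynomials of degree at most $\nu$. For $\omega\in\{\pm1\}^k$ put

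$$\psi_\omega(x)=\sum_{l=1}^k\omega_l\,\psi(kx-l+1).$$

This function has integral zero, norm one and $\alpha$-Hölder norm at most $Ck^\alpha$.

**The mixture.** Let $h=\max(2,\lceil h_0\rceil)$, so that $r\le h\le\min(q,2h_0)$. Let $a=\epsilon R_n/s$, where $\epsilon$ is a small constant. Rotate the responses by

$$\tilde y_1=(y_1+y_2)/\sqrt2,\qquad\tilde y_2=(y_1-y_2)/\sqrt2,\qquad\tilde y_u=y_u\quad(u\ge3).$$

For $u\in\mathcal U=\{1,3,\dots,h\}$, set

$$(a_1,k_1)=(2a,\lceil k(1)\rceil),\qquad (a_u,k_u)=(ar/h,\lceil k(h)\rceil)\quad(u\ge3).$$

By (4) and the definition of $R_n$, we have $a_u\le C\epsilon k_u^{-2\alpha}$.

Take $s$ disjoint blocks of $p'=\lfloor p/s\rfloor$ covariates. Choose $j_l$ uniformly from block $l$, and choose independent uniform signs $\omega_{lu}\in\{\pm1\}^{k_u}$. With $x$ uniform and independent standard normal $\xi_u$, let

$$\tilde y_u=\sqrt{a_u}\sum_{l=1}^s\psi_{\omega_{lu}}(x_{j_l})+\sqrt{1-sa_u}\,\xi_u\qquad(u\in\mathcal U),$$

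and let $\tilde y_u=\xi_u$ for the other $u$.

The Hölder condition holds for small $\epsilon$. In the original coordinates, each active covariate has largest squared effect $a$ and total squared effect $2a+(h-2)ar/h\ge ra$. Thus (2) holds. The error covariance is diagonal except for $\Sigma_{12}=-sa$, and $\Sigma_{11}=\Sigma_{22}=1-sa$. Since $sa\to0$, each law belongs to $\mathcal P(\epsilon R_n)$.

**Reduction to one block.** Let $\mathbb P_l$ be the mixture with only the first $l$ blocks active and noise variances $1-la_u$, so that $\mathbb P_s=\overline{\mathbb P}$. Put $\tau_u=2a_u$. Consider the experiment with one block of covariates that compares

$$\tilde y_u=\xi_u\qquad\text{with}\qquad\tilde y_u=\sqrt{\tau_u}\,\psi_{\omega_u}(x_j)+\sqrt{1-\tau_u}\,\xi_u\qquad(u\in\mathcal U),\tag{8}$$

where $j$ and the signs are random.

Divide these responses by $\sqrt2$. Generate the other covariates and responses independently, and add the effects of the first $l-1$ blocks and noise of variance $\frac12-(l-1)a_u$. This one Markov kernel maps the two laws in (8) to $\mathbb P_{l-1}$ and $\mathbb P_l$. It therefore suffices to show that their total variation distance is $o(1/s)$.

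**The second moment.** Let $L_j$ be the likelihood ratio in (8) for a given $j$, averaged over the signs. Let $\mathcal A_j$ be the event that, for each $u$, all $k_u$ cells of covariate $j$ contain at most $2n/k_u$ observations. There are at most two distinct values of $k_u$. Chernoff's bound and Condition 4.5 give $\delta:=\Pr(\mathcal A_j^c)\le n^{-4}$.

Write $\varphi_\sigma$ for the centred normal density with variance $\sigma$. A Gaussian integral gives

$$\int\frac{\varphi_{1-\tau}(y-\sqrt\tau v)\,\varphi_{1-\tau}(y-\sqrt\tau v')}{\varphi_1(y)}\,dy=\frac1{\sqrt{1-\tau^2}}\exp\Big\{\frac{2\tau vv'-\tau^2(v^2+v'^2)}{2(1-\tau^2)}\Big\}.$$

Consequently $\mathbb E_0(L_jL_{j'}\mid X)=\prod_u\Lambda_u$, where, dropping the index $u$,

$$\Lambda=(1-\tau^2)^{-n/2}\exp\Big\{-\frac{\tau^2\sum_i(\psi_i^2+\psi_i'^2)}{2(1-\tau^2)}\Big\}\,\mathbb E_{\omega,\omega'}e^{\theta\,\omega^TW\omega'},\qquad\theta=\frac\tau{1-\tau^2}.$$

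Here $\psi_i$ and $\psi_i'$ are the values of $\psi$ at the fractional parts of $kx_{ij}$ and $kx_{ij'}$. The entry $W_{ll'}$ is the sum of $\psi_i\psi_i'$ over observations with $x_{ij}$ in cell $l$ and $x_{ij'}$ in cell $l'$.

On $\mathcal A_j\cap\mathcal A_{j'}$, the absolute row and column sums of $W$ are at most $Cn/k$. Thus $\|W\|\le Cn/k$ and $\|W\|_F^2\le Cn^2/k$. By (5), $\theta\|W\|\le C\epsilon nk^{-2\alpha-1}\le\frac12$. Replacing each sign vector in turn by a Gaussian vector, using $\cosh x\le e^{x^2/2}$, gives

$$\mathbb E\,e^{\theta\omega^TW\omega'}\le\det(I-\theta^2W^TW)^{-1/2}\le\exp\big\{\tfrac12\theta^2\|W\|_F^2(1+\theta^2\|W\|^2)\big\}.$$

Put

$$\beta_u=n\tau_u^2,\qquad V_u=\|W\|_F^2/n,\qquad Z_u=\tfrac12\Big\{1+V_u-\frac1n\sum_i(\psi_i^2+\psi_i'^2)\Big\}.$$

On the same event we obtain both

$$\log\Lambda_u\le C\beta_u(1+V_u)\qquad\text{and}\qquad\log\Lambda_u\le\beta_uZ_u+C\beta_u^2(1+V_u)^2.\tag{9}$$

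For $j=j'$, the first bound and (4) give

$$\sum_u\log\Lambda_u\le C\sum_u\frac{n^2\tau_u^2}{k_u}\le C\epsilon^2\log p\le\tfrac1{10}\log p.$$

For $j\ne j'$, the matrix $W$ is a sum of $n$ independent centred matrices. Each has bounded Frobenius norm, with mean square one. Hence $\mathbb EV_u=1$ and $\mathbb EZ_u=0$. The bounded differences inequality for $\|W\|_F$ shows that $V=\max_uV_u$, a maximum of at most two distinct variables, satisfies $\mathbb Ee^{cV}\le C$. Also, by (4) and Condition 4.5,

$$\beta:=\sum_u\beta_u\le\frac{Ck(h)\log p}n=o(1/s).$$

Define, on the whole sample space,

$$\Xi=\min\Big\{\sum_u\beta_uZ_u+C\beta^2(1+V)^2,\ C\beta(1+V)\Big\}.$$

Then $\mathbb E\,\Xi\le C\beta^2$ and $|\Xi|\le C\beta(1+V)$. By (9),

$$\mathbb E_0\big(L_jL_{j'}1_{\mathcal A_j\cap\mathcal A_{j'}}\big)\le\mathbb Ee^\Xi\le1+\mathbb E\,\Xi+\mathbb E\,\Xi^2e^{|\Xi|}\le1+C\beta^2.$$

Thus $\overline L=p'^{-1}\sum_jL_j1_{\mathcal A_j}$ has mean $1-\delta$ and second moment at most $1+C\beta^2+p^{1/10}/p'$. The total variation distance in (8) is at most

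$$\delta+\big(C\beta^2+p^{1/10}/p'+2\delta\big)^{1/2}.$$

This is $o(1/s)$, because $s\le n$ and $s^3p^{-9/10}\le p^{-3/20}\to0$. ∎

## Appendix 3

This appendix proves Lemma 4.8. Put $T'=T+(d/n)I$ and $\eta=\|T'-\Sigma\|_{\max}$, so that $\eta\le2c_1\rho$ for large $n$. For small $c_1$, the matrices $T'_A$ with $|A|\le\Delta+1$ have eigenvalues in $[1/(2K),2K]$. Stirling's formula gives

$$\log w(A)=-\frac n2\log\det T_A'+e_n|A|-\frac12\binom{|A|}2\log n+\chi(A),$$

where $e_n$ does not depend on $A$, $|\chi(A)|\le C$ and $\chi(\emptyset)=0$.

By Möbius inversion, $\chi(A)=\sum_{\emptyset\ne B\subseteq A}\widehat\chi(B)$ with $|\widehat\chi(B)|\le C$. The cliques containing a given complete set form a subtree of the junction tree. Therefore $\sum_{\mathscr C}\chi(C)-\sum_{\mathscr S}\chi(S)$ is the sum of $\widehat\chi$ over the nonempty complete sets of $G$. Each edge lies in boundedly many complete sets, so

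$$\log\frac{\pi_T(G)}{\pi_T(G^*)}\le\frac n2\{\mathcal L(G)-\mathcal L(G^*)\}-\lambda(|E|-|E^*|)+C|E\triangle E^*|,\tag{10}$$

where $\mathcal L(G)=-\sum_{\mathscr C}\log\det T'_C+\sum_{\mathscr S}\log\det T'_S-q$.

We use the explicit maximum likelihood estimate for decomposable graphs (Lauritzen, 1996, Section 5.3), which needs only positive definite clique matrices. The value $\mathcal L(G)$ is the maximum of $\log\det\Omega'-\operatorname{tr}(T'\Omega')$ over precision matrices supported on $G$. The maximizer is

$$\Omega_G=\sum_{C\in\mathscr C}[(T'_C)^{-1}]^0-\sum_{S\in\mathscr S}[(T'_S)^{-1}]^0,$$

where $[\cdot]^0$ pads with zeros. Its inverse agrees with $T'$ on the diagonal and on $E$.

The degree bound gives $\|\Omega_G\|\le C$. The same formula with $\Sigma$ and $G^*$ returns $\Omega$, so $\|\Omega_{G^*}-\Omega\|\le C\eta$. Hence the gradient $\nabla=\Omega_{G^*}^{-1}-T'$ has entries bounded by $C\eta$, and it vanishes on the diagonal and on $E^*$.

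The log determinant is strongly concave on positive definite matrices of bounded norm. With $D=\Omega_G-\Omega_{G^*}$, this gives

$$\mathcal L(G)-\mathcal L(G^*)\le\operatorname{tr}(\nabla D)-c\|D\|_F^2\le C\eta^2|E\setminus E^*|-c\rho^2|E^*\setminus E|.$$

For the last step, maximize over each entry of $D$ on $E\setminus E^*$, and note that $|D_{uv}|\ge\rho/K-C\eta\ge\rho/(2K)$ on $E^*\setminus E$.

Choose $c_0$ small, and then $c_1$ small. For large $q$, the right side of (10) is at most $-\frac\lambda2|E\triangle E^*|$. The posterior odds against $G^*$ are therefore at most $(1+e^{-\lambda/2})^{q^2}-1\le C/q$. ∎

## Appendix 4

This appendix proves Theorem 4.12. We construct covariate effects that the posterior discards and that imitate an edge. All probabilistic bounds below hold with probability tending to one.

**The law.** Let $x$ be uniform, $\mu=0$, $\Sigma=I$ and $t=\{1,\dots,s\}$. Put $h=\max(2,\lceil r\rceil)$ and $a=2\rho/s$. Let $k_0$ be the largest power of two below $ca^{-1/(2\alpha)}$, for a small constant $c$. Set $f_{uj}=\sqrt a\,\psi_{\omega_{uj}}$ for $u\le h$, where $\omega_{uj}\in\{\pm1\}^{k_0}$ and $\omega_{1j}=\omega_{2j}$. Set the other components to zero. This law belongs to $\mathcal P(\rho)$, and its graph is empty.

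The bounds on $\rho$, together with (4), give

$$k_0\le Ck(h_0),\qquad nha\le\delta\,qk_0\log n,\qquad \log q\le\delta\,sk_0,\tag{11}$$

where $\delta$ can be made arbitrarily small by decreasing $c_2$.

By Hoeffding's inequality and the last bound in (11), we can choose the signs so that the vectors $(\omega_{uj})_{j\le s}$, for $u=2,\dots,h$, have pairwise normalized inner products of size at most $c_1/4$. Let $\Sigma'$ be the identity matrix with $2\rho$ added to its first $h$ diagonal entries and to its $(1,2)$ and $(2,1)$ entries. Then $\|\operatorname{Cov}(y)-\Sigma'\|_{\max}\le c_1\rho/2$.

Each entry of $F$ is centred and sub-Gaussian with variance proxy $C\rho$. For large $C_2$, Bernstein's inequality gives $\|Y^TY/n-\Sigma'\|_{\max}\le c_1\rho$. The matrix $\Sigma'$ has the single edge $\{1,2\}$, with partial correlation $2\rho/(1+2\rho)\ge\rho$. By Lemma 4.8, the posterior given $\gamma=\emptyset$ concentrates on this graph. It remains to prove that $\Pi(\gamma=\emptyset\mid Y)\to1$.

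**The fitted sum of squares.** We claim that, for all nonempty models allowed in (3),

$$\|PY\|_F^2\le\{C\delta+o(1)\}\,q|\gamma|k\log n.\tag{12}$$

For the noise, (6) and a union bound give $\|P\mathcal E\|_F^2\le C|\gamma|\{qk+\log(np)\}$. This is $o(q|\gamma|k\log n)$, since $q\to\infty$ and $p\le n^A$.

For the mean, suppose first that $|\gamma|k\ge sk_0$. Then $\|PF\|_F^2\le\|F\|_F^2\le Cnhsa$, and (11) suffices.

Otherwise $|\gamma|k\le D_n$, and Lemma A.1(a) applies simultaneously to the $O(\log n)$ possible values of $k$. Let $U$ contain the constant and the functions $\phi_{al}$ for the covariates in $\gamma$. Its range contains that of $P$, so $\|PF\|_F^2\le\kappa n\|U^TF/n\|_F^2$.

The entries of $U^TF/n$ differ from their means by at most $C\sqrt{\rho\log n/n}$, uniformly over the polynomially many basis functions and responses. If $k\le k_0$, the means vanish, because $k$ divides $k_0$ and $\psi$ is orthogonal to polynomials of degree at most $\nu$. If $k>k_0$, their squares sum to at most $|\gamma|ha$, by Bessel's inequality. Hence

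$$\|PF\|_F^2\le Cn|\gamma|ha\,1\{k>k_0\}+C|\gamma|kh\rho\log n.$$

Since $\rho\to0$, this and (11) prove (12).

**The Bayes factor.** Put $S=Y^T(I-\frac g{1+g}P)Y$, and let $B$ be a set of at most $\Delta+1$ responses. Let $P'$ project onto the range of $P$ together with the columns of $F_B$. Then $S_B\succeq\mathcal E_B^T(I-P')\mathcal E_B$.

The last matrix is Wishart with $n-o(n)$ degrees of freedom, so its smallest eigenvalue is at least $n/4$ except with probability $e^{-cn}$. There are $e^{o(n)}$ choices of a nonempty model and a set $B$. The bound therefore holds for all of them, and

$$0\le\log\frac{\det(dI+Y_B^TY_B)}{\det(dI+S_B)}\le\frac4n\|PY_B\|_F^2.$$

In the Bayes factor of $(\gamma,k)$ against $\gamma=\emptyset$, the separator factors are at most one. Each vertex lies in boundedly many cliques. So, for every $G\in\mathcal G$ and for small $\delta$, the log Bayes factor is at most

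$$C\|PY\|_F^2-\tfrac12q|\gamma|k\log n\le-\tfrac14q|\gamma|k\log n.$$

The weights $\binom p{|\gamma|}^{-1}$ sum to one over each model size. Whatever the prior on $k$, the posterior odds against $\gamma=\emptyset$ are therefore at most $\sum_{m\ge1}n^{-qm/4}\to0$. ∎
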